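# The Optimal Data Rate of Weight-Balancing and Network Linear Equations Over Digraphs With Generic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how fast a digraph with generic real weights can be balanced when each node broadcasts $B$ bits per timeslot over simplex links. The digraph is static and strongly connected, the nodes are synchronous, and local computation is unrestricted. We give a deterministic algorithm that needs no global knowledge. On every such digraph, and for almost every choice of weights, its error after $k$ timeslots is $2^{-(1-o(1))Bk}$. Each broadcast bit thus yields asymptotically one bit of accuracy, whatever the size, topology and spectral gap of the network. This rate is optimal among algorithms in which the weights leaving a node are updated from that node's broadcasts. The same rate is attained for almost every linear system supported on the digraph, where it is optimal among all deterministic algorithms. For arbitrary positive weights on $N$ nodes with distinct identifiers, the algorithm spends $N^{o(1)}$ bits per node per bit of accuracy after a polynomial transient. The main tool is a positional system built from the weights, in which the digits of a correction can be computed causally and are sent only once.

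**Index Terms**—Weight-balancing, network linear equations, directed graph, data rate, interference alignment.

## I. Introduction

Many network problems ask each node for one coordinate of the solution of a system of equations, in which every equation couples a node to its in-neighbors. Examples are weight-balancing, stationary distributions, PageRank and power control. Over digital links, a basic question is how many bits a node must transmit for each bit of accuracy.

Lee, Michelusi and Scutari [1] showed that a digraph can be balanced with any prescribed number of bits per timeslot, using only simplex broadcasts. Their imbalance is $\mathcal O(1/k)$ after $k$ timeslots. On the other hand, a node that had been told its final value could only announce it to accuracy about $2^{-Bk}$ in $k$ words of $B$ bits. We show that, for almost all weights, the second estimate is the correct one: *computing the solution costs asymptotically no more than announcing it.*

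### A. Related works

**Weight-balancing.** Distributed algorithms with real-valued or integer-valued messages are given in [2], [3]. The finite rate algorithm of [1] starts from unit weights and changes all the weights leaving a node by the same amount. Its limit is therefore the initial matrix rescaled by one multiplier per node. We study this rescaling problem for arbitrary positive initial weights, such as channel gains or transition rates. Real weights are what give the question of the optimal rate its content, since nodes with identifiers can exchange a unit weight matrix exactly in finite time.

**Linear convergence with finitely many bits.** Shrinking quantizers give exact convergence for average consensus on undirected graphs [4] and on digraphs [5]. They also apply to linear equations in which every node learns the whole solution [6]. General methods for quantizing a contractive iteration appear in [7], [8]. Their cost depends on the contraction factor $\gamma$ (Table I), and $1-\gamma$ can be arbitrarily small for real weights. The distributed Laplacian solvers of [9], [10] avoid a polynomial dependence on the spectral gap, but they treat symmetric systems over duplex links. We know of no earlier scheme for general digraphs whose cost per bit of accuracy is bounded independently of both the network size and the spectrum.

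**Table I.** Bits per node needed for accuracy $\epsilon$, as $\epsilon\to0$.

| Scheme | Data | Bits per node |
|---|---|---|
| [1] | unit weights | $\mathcal O(1/\epsilon)$ |
| [8] | contraction factor $\gamma$ | $\mathcal O\big(\frac1{1-\gamma}\log(1+\frac1{1-\gamma})\log\frac1\epsilon\big)$ |
| Flooding the data | any weights | $\mathcal O(\lvert\mathcal E\rvert\log\frac1\epsilon)$ |
| Theorem 8(b) | any positive weights | $2^{\mathcal O(\sqrt{\log N})}\log\frac1\epsilon$ |
| Theorem 8(a) | almost all weights | $(1+o(1))\log\frac1\epsilon$ |

**Sources of the techniques.** Solving a linear system one digit at a time, least significant first, is Dixon's lifting [11]. Kelner [12] recently showed that, after a small perturbation, lifting needs only sparse products. Both methods pass through an exact rational solution, which has about $N$ times as many digits as the data. We must avoid this factor.

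The use of a formal delay variable in cyclic networks is standard in network coding [13]. Alphabets that are nearly invariant under multiplication by given coefficients come from interference alignment [14], [15]. Algebraic independence conditions [16] and discontinuous rates [17] also occur in that literature.

Our result for arbitrary weights combines region growing [19], expander hierarchies [20], [21], nested dissection [22] and on-line multiplication [23].

### B. Summary of the main contributions

**1) Network linear equations.** We identify a class of *splittable* matrices, which contains almost every matrix supported on the digraph. On this class a single algorithm gains $B$ bits of accuracy per timeslot, provided the nodes hold distinct tags (Theorem 1). If the matrix is not diagonal, then for almost every right-hand side no deterministic algorithm gains more. Some hypothesis on the matrix is necessary: for a permutation matrix the rate can be at most $B/(N-1)$. A local version holds for nonlinear equations (Corollary 7).

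**2) Weight-balancing.** The balance equations are not generic, because flow is conserved. We show that they are nevertheless splittable whenever the weights are algebraically independent. This gives the rate $B$ for almost all weights, with anonymous nodes (Theorem 8).

**3) Arbitrary weights.** For all positive weights and distinct tags, the same algorithm gains $B\,2^{-\mathcal O(\sqrt{\log N})}$ bits per timeslot after a polynomial transient. The conditioning of the problem affects only the transient, through its logarithm.

These are results about communication. The algorithm performs an exhaustive local search, and we make no claim of computational efficiency. The rate $B$ is asymptotic, and the $o(1)$ term depends on the digraph and the data. Average consensus, the second problem of [1], is not treated.

Sections II and III give the model and the algorithm. Section IV analyzes linear equations, and Section V deduces the results on weight-balancing. Auxiliary proofs are in the appendices.

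## II. Notation and Background

### A. Notation

Logarithms are in base 2. The norm $\|\cdot\|$ is the maximum norm, or the matrix norm it induces. We write $\mathbf M_{UW}$ for the submatrix with rows in $U$ and columns in $W$. "Almost every" refers to Lebesgue measure. The letter $C$ denotes absolute constants. We abbreviate Assumption, Lemma, Proposition and Theorem as A., L., P. and T.

Real numbers are *algebraically independent* if they satisfy no nonzero polynomial equation with rational coefficients. Almost every tuple has this property, since the exceptions lie on countably many hypersurfaces.

### B. Basic graph-related definitions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $N\ge2$ nodes and no self-loops. An edge $(j,i)$ carries information from $j$ to $i$. The in- and out-neighborhoods of $i$ are $\mathcal N_i^-$ and $\mathcal N_i^+$. A matrix $\mathbf M$ is *compliant* if $M_{ij}=0$ whenever $j\notin\mathcal N_i^-\cup\{i\}$.

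A *weight matrix* $\mathbf A$ has $a_{ij}>0$ for $(j,i)\in\mathcal E$ and zeros elsewhere. The out-flow of node $i$ is $S_i^+=\sum_ja_{ji}$. The balance vector is $\mathbf b=(\mathbf A-\mathbf A^\top)\mathbf 1$, and $\mathbf A$ is *weight-balanced* if $\mathbf b=\mathbf 0$.

## III. Summary of the Proposed Algorithm

### A. System model and problem formulation

**Assumption 1.** The digraph is static and strongly connected, and the nodes start together. In each timeslot, every node broadcasts one word of exactly $B\ge1$ bits to its out-neighbors. A receiver knows on which edge each word arrives. Local rules are deterministic Borel maps, with no limit on computation or memory.

**Assumption 2.** Node $i$ holds a real *tag* $\lambda_i$, and the tags are distinct.

A serial number or a privately drawn random real can serve as a tag. For generic weight-balancing the out-flows will serve, so the nodes can be anonymous. No node is given $N$, or any bound on $N$ or on the data.

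**Network linear equations (LE).** Let $\mathbf M$ be compliant and nonsingular, and let $\mathbf x^*=\mathbf M^{-1}\mathbf c$. Node $i$ knows $c_i$, $M_{ii}$, and the entry $M_{ij}$ of each incoming edge. After $k$ timeslots it holds an estimate $x_i(k)$. The error is
$$e(k)=\|\mathbf x(k)-\mathbf x^*\|.$$

**Weight-balancing (WB).** Node $i$ knows its incoming weights and its out-flow $S_i^+$. For unit weights this is the degree information assumed in [1]. We seek positive multipliers $\mathbf x^*$ such that $\mathbf A^*=\mathbf A\operatorname{diag}(\mathbf x^*)$ is weight-balanced. The node $r$ with the largest tag is called the *root* and fixes the scale:
$$x_r=1,\qquad S_i^+x_i-\sum_{j\in\mathcal N_i^-}a_{ij}x_j=0\quad(i\ne r).\tag{1}$$
The root is then balanced too, since the balances sum to zero. Section V shows that (1) is an instance of (LE) with a positive solution.

An algorithm *announces its estimates* if $x_j(k)$ is a function of the first $k$ words of node $j$, and this function does not depend on the data. Both ends of an edge then always agree on its multiplier. The algorithm of [1] has this form, and so does ours.

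### B. Refinement codes

The algorithm repeatedly corrects $\mathbf x$ using the residual $\mathbf g=\mathbf c-\mathbf M\mathbf x$. Each correction is computed by a finite protocol.

**Definition 1.** Let $p\ge3$ and $T\ge1$ be integers. A *$(p,T)$-code* for $\mathcal G$ consists of:

- a protocol of $T$ timeslots, in which node $i$ starts from an input $v_i\in2^{-p}\mathbb Z\cap[-1,1]$;
- for each node $j$, a decoder that maps the $T$ words *sent by $j$* to a dyadic rational $z_j$.

The rules may differ from node to node. The *defect* of the code for $\mathbf M$ is $\max_{\mathbf v}\|\mathbf v-\mathbf M\mathbf z\|$. The code *solves* $\mathbf M$ if its defect is at most $2^{-p}$. Its *rate* is $(p-2)/T$. Its *size* is the least integer $m\ge\max\{p,T\}$ such that all decoder values lie in $2^{-m}\mathbb Z\cap[-2^m,2^m]$.

A digraph has finitely many codes of each size. Moreover, a code that works for $\mathbf M$ also works for nearby matrices. The nodes can therefore find a good code from a coarse description of $\mathbf M$ and then reuse it many times.

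### C. Distributed quantized refinement

The algorithm runs in epochs $m=1,2,\dots$ Let $[t]_m$ denote $t$ clipped to $[-2^m,2^m]$ and rounded to a nearest multiple of $2^{-3m}$. To *flood* records in epoch $m$, the nodes perform $m$ rounds. In each round every node broadcasts the records it has seen, in a table of fixed length with room for $m$ records.

**Algorithm 1.** Set $\mathbf x=\mathbf 1$. Each node stores its own coordinate and those of its in-neighbors. In epoch $m$, node $i$ does the following.

- **(E.1)** It broadcasts its *name* $[\lambda_i]_m$, and the names are flooded. In (WB), it uses the root's equation during this epoch if it has seen no larger name.
- **(E.2)** It computes $g_i$ and lets $\sigma_i$ be $\lceil\log|g_i|\rceil$ clipped to $[-m^7,m^7]$, with $\log0=-\infty$. It floods a record containing its name, $\sigma_i$, $[M_{ii}]_m$, and the pairs (name of $j$, $[M_{ij}]_m$) for up to $m$ in-neighbors. It then broadcasts its final table.
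- **(E.3)** From the table it reads a digraph, a matrix $\tilde{\mathbf M}$, and $\sigma=\max_j\sigma_j$. Among the codes of size at most $m$ whose defect for $\tilde{\mathbf M}$ is at most $2^{1-p}$, it selects one of largest rate. Ties are broken by a fixed rule.
- **(E.4)** It sets $s=2^\sigma$ and repeats the following $\lfloor m^5/T\rfloor$ times. Compute $g_i$, and run the code on an admissible input $v_i$ nearest to $g_i/s$. Then set
$$x_i\leftarrow x_i+sz_i,\qquad s\leftarrow2^{2-p}s.$$
This step is padded to exactly $m^5$ timeslots.

In early epochs the tables may be incomplete or inconsistent. If a node cannot carry out (E.3), it leaves $x_i$ unchanged during the epoch. Any undefined word is replaced by zeros.

In all cases, the updates of $x_i$ are determined by the name, table and words that $i$ has broadcast. Hence the estimates are announced, and out-neighbors keep exact copies of them. A record has $\mathcal O(m^2)$ bits, so (E.1)–(E.2) take a predetermined number $\mathcal O(m^4)$ of timeslots.

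## IV. Distributed Quantized Linear Equations

**Definition 2.** A matrix $\mathbf M$ is *splittable* if $\mathbf M=\mathbf M_0+\theta\mathbf M_1$, with $\theta$ real and $\mathbf M_0,\mathbf M_1$ real and compliant, such that:

1. for some ordering of the nodes, $\mathbf M_0$ is lower triangular with nonzero diagonal;
2. $\theta$ is transcendental over the field $\mathbb F$ generated by the entries of $\mathbf M_0$ and $\mathbf M_1$.

A splittable matrix is nonsingular. Indeed, the polynomial $\Delta(\zeta)=\det(\mathbf M_0+\zeta\mathbf M_1)\in\mathbb F[\zeta]$ has $\Delta(0)\ne0$, so $\Delta(\theta)\neq0$. The nodes need not know the splitting. Here are two classes of examples.

- *Almost every compliant matrix.* Suppose its $N+|\mathcal E|$ free entries are algebraically independent. Let $\mathbf M_0$ be the diagonal part and $\theta$ the entry of one edge. Then $\mathbb F$ is generated by $N+|\mathcal E|-1$ numbers, while $\mathbb F(\theta)$ has transcendence degree $N+|\mathcal E|$. So $\theta$ is transcendental over $\mathbb F$.
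- *The matrix $\mathbf I-\theta\mathbf W$, for every compliant $\mathbf W$ and all but countably many $\theta$.* Here $\mathbb F$ is countable and does not depend on $\theta$. This covers PageRank on every strongly connected digraph, for all but countably many damping factors.

**Theorem 1.** *Consider (LE) under A.1 and A.2.*

*(a) If $\mathbf M$ is splittable, then for every $\mathbf c$ Algorithm 1 satisfies*
$$e(k)\le2^{-(1-o(1))Bk}\qquad(k\to\infty).$$

*(b) Suppose that all principal submatrices of $\mathbf M$ are nonsingular. Let $\kappa\ge2$ bound $\|\mathbf M\|$ and all of $\|(\mathbf M_{UU})^{-1}\|$, $|c_i|$, $|\lambda_i|$ and $|\lambda_i-\lambda_j|^{-1}$, $i\neq j$. Then, with $\chi_N=2^{C\sqrt{\log N}}$, Algorithm 1 satisfies*
$$e(k)\le2^{-Bk/\chi_N}\qquad\text{for all }k\ge(NB\log\kappa)^C.$$

*(c) Fix the tags and a non-diagonal $\mathbf M$. Every algorithm, even one designed for $\mathcal G$ and $\mathbf M$, has $e(k)\ge k^{-2}2^{-Bk}$ for almost every $\mathbf c$ and all large $k$.*

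*(d) Fix the tags, and let $\mathbf M$ be the unit weight matrix of the directed cycle. Every algorithm has $e(k)\ge k^{-2}2^{-Bk/(N-1)}$ for almost every $\mathbf c$ and all large $k$.*

The matrix in (d) is perfectly conditioned and is a limit of splittable matrices. Thus, for $N\ge3$, the optimal rate is discontinuous in $\mathbf M$.

### A. Proof of statement (a)

The first lemma shows that Algorithm 1 attains the rate of any code.

**Lemma 2.** *Let $m_0\ge N$ be an integer such that $2^{m_0}$ bounds $\|\mathbf M^{-1}\|$ and all of $|M_{ij}|$, $|c_i|$, $|\lambda_i|$ and $|\lambda_i-\lambda_j|^{-1}$. Suppose that a code of size at most $m_0$ and rate $\rho$ solves $\mathbf M$. Then Algorithm 1, for (LE) or (WB), satisfies*
$$\log e(k)\le-\rho k+C(1+\rho)k^{5/6}+3m_0^7\qquad\text{for all }k\ge Cm_0^6.$$

*Proof:* See Appendix A-I. ∎

Statement (a) follows by applying L.2 to the codes of the next proposition and letting $\rho\uparrow B$.

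**Proposition 3.** *If $\mathbf M$ is splittable, it is solved by codes with rate larger than any given $\rho<B$.*

**Intuition.** Take $\mathbf M=\mathbf I-\theta\mathbf W$. The iteration $\mathbf x\leftarrow\mathbf c+\theta\mathbf W\mathbf x$ may converge slowly or diverge. But suppose all quantities are written as power series in $\theta$. Coefficient $t$ of $x_i$ then depends only on local data and on coefficient $t-1$ of the in-neighbors. Each coefficient can be broadcast once and never needs correcting.

Three things are needed to turn this into a code. The series must terminate, the coefficients sent must be barely longer than those supplied, and real inputs must be represented without redundancy. Step 1 secures the first two. Step 2 schedules the transmissions, Step 3 constructs the positional system, and Step 4 assembles the code.

Fix $\delta>0$, and number the nodes $1,\dots,N$ so that $\mathbf M_0$ is lower triangular.

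**Step 1: Input and output alphabets.** Let $\Omega_d\subset\mathbb F$ be the additive group generated by all products of at most $d$ entries of $\mathbf M_0$ and $\mathbf M_1$, including the empty product. It is a finitely generated subgroup of $\mathbb R$, hence free. Its rank satisfies $1\le n_d\le(d+1)^{2N^2}$. Since this growth is polynomial in $d$, there is a $d$ with
$$n_{d+N}\le(1+\delta)n_d.\tag{2}$$
Fix this $d$, and fix bases of $\Omega_d$ and $\Omega_{d+N}$.

For integers $H,L\ge2$, let $P\subset\Omega_d$ consist of the elements whose coordinates lie in $\{0,\dots,H-1\}$. Let $\mathcal W$ be the set of polynomials of degree less than $L$ with coefficients in $P$. Put
$$\Lambda=\{w(\theta):w\in\mathcal W\}.$$
Since $\theta$ is transcendental over $\mathbb F$, distinct polynomials give distinct values. Therefore
$$\log|\Lambda|=Ln_d\log H.\tag{3}$$

For $\mathbf w\in\mathcal W^N$, define
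$$\mathbf y(\zeta)=\operatorname{adj}(\mathbf M_0+\zeta\mathbf M_1)\,\mathbf w(\zeta),\quad\text{so that}\quad(\mathbf M_0+\zeta\mathbf M_1)\,\mathbf y(\zeta)=\Delta(\zeta)\,\mathbf w(\zeta).\tag{4}$$
The entries of the adjugate have degree at most $N-1$ and coefficients in $\Omega_N$. Hence
$$y_i(\zeta)=\sum_{t=0}^{L+N-2}y_{i,t}\zeta^t,$$
where each $y_{i,t}$ is a sum of at most $N^2$ products of a coefficient of the adjugate with an element of $P$.

Multiplication by such a coefficient is a fixed homomorphism $\Omega_d\to\Omega_{d+N}$. So there is an integer $c_0$, *independent of $H$ and $L$*, such that every $y_{i,t}$ lies in the set $P'\subset\Omega_{d+N}$ of elements with coordinates in $[-c_0H,c_0H]$.

Choose $L\ge N/\delta$, and choose $H$ with $2c_0H+1\le H^{1+\delta}$. By (2) and (3),
$$(L+N)\log|P'|\le(1+\delta)^3\log|\Lambda|.\tag{5}$$
The sets $\Lambda$ and $P'$ are fixed from now on.

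**Step 2: A causal schedule.** Compare the coefficients of $\zeta^t$ in (4). With $y_{j,-1}=0$, and with $[\cdot]_t$ denoting here the coefficient of $\zeta^t$,
$$(\mathbf M_0)_{ii}\,y_{i,t}=[\Delta w_i]_t-\sum_{j<i}(\mathbf M_0)_{ij}\,y_{j,t}-\sum_j(\mathbf M_1)_{ij}\,y_{j,t-1}.\tag{6}$$
By compliance, the right side involves only node $i$ and its in-neighbors.

Let $K$ be a multiple of $N$. Consider $K$ instances $\mathbf w^{(1)},\dots,\mathbf w^{(K)}$, where node $i$ knows the $i$th entry of each. Divide them into $N$ equal batches $a=0,\dots,N-1$. In round $Nt+i+a$, node $i$ broadcasts $y_{i,t}$ for all instances of batch $a$.

The values required by (6) were sent in rounds $Nt+j+a$ with $j<i$, and in rounds $N(t-1)+j+a$ with $j\le N$. All these rounds are earlier. Each node handles at most one pair $(t,a)$ per round, and there are fewer than $N(L+N)$ rounds. A round takes $\lceil K\log|P'|/(NB)\rceil$ timeslots.

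By (5), every node $i$ thus broadcasts all its polynomials $y_i^{(1)},\dots,y_i^{(K)}$ within
$$(1+\delta)^3\,\frac{K\log|\Lambda|}{B}+N(L+N)\tag{7}$$
timeslots.

**Step 3: A positional system with digit set $\Lambda$.** The set $\Lambda$ may be very unevenly spaced. Nevertheless, with suitable place values, each digit carries the full $\log|\Lambda|$ bits of precision.

**Lemma 4.** *Let $\Lambda\subset\mathbb R$ be finite, with $|\Lambda|\ge2$. There is a constant $c_\Lambda$ with the following property. For every $K\ge1$ there are reals $\xi_1,\dots,\xi_K$ and a set $\Theta$ of at most $c_\Lambda K^2$ reals such that every $v\in[-1,1]$ satisfies*
$$\Big|v-\tau-\sum_{l=1}^K\xi_lu_l\Big|<|\Lambda|^{-K}$$
*for some $\tau\in\Theta$ and some $u_1,\dots,u_K\in\Lambda$.*

*Proof:* See Appendix A-II. ∎

**Step 4: The code.** Let $\epsilon=|\Lambda|^{-K}$ and $p=\lfloor K\log|\Lambda|\rfloor-1$. Node $i$ expands its input by L.4. This gives an offset $\tau_i\in\Theta$ and polynomials $w_i^{(l)}\in\mathcal W$ with
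$$\Big\|\mathbf v-\boldsymbol\tau-\sum_l\xi_l\mathbf w^{(l)}(\theta)\Big\|<\epsilon.\tag{8}$$

The nodes exchange the indices of their offsets in $N-1$ rounds. In one further round, each node broadcasts the complete list. As $K\to\infty$, this takes $\mathcal O(\log K)$ timeslots. The nodes then perform Step 2. Define
$$\hat{\mathbf z}=\mathbf M^{-1}\boldsymbol\tau+\frac1{\Delta(\theta)}\sum_l\xi_l\mathbf y^{(l)}(\theta).$$
The coordinate $\hat z_j$ is determined by the words of node $j$. By (4),
$$\mathbf M\hat{\mathbf z}=\boldsymbol\tau+\sum_l\xi_l\mathbf w^{(l)}(\theta).$$

Let $z_j$ be a dyadic rational within $\epsilon/\|\mathbf M\|$ of $\hat z_j$. By (8), the defect is less than $2\epsilon\le2^{-p}$. Real numbers were used to design the rules, but each rule is a map between finite sets, so this is a code in the sense of Definition 1.

By (7), its length is at most $(1+\delta)^3K\log|\Lambda|/B+\mathcal O(\log K)$. Its rate is therefore at least $B(1+\delta)^{-3}-o(1)$ as $K\to\infty$. Since $\delta$ is arbitrary, P.3 follows. ∎

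*Remark.* The bound on the defect is strict, so each of these codes also solves all compliant matrices near $\mathbf M$. Hence, for every $\rho<B$, Algorithm 1 has rate at least $\rho$ on an open set of compliant matrices of full measure.

### B. Proof of statement (b)

**Proposition 5.** *Under the hypotheses of (b), $\mathbf M$ is solved by a code of rate at least $B\,2^{-C\sqrt{\log N}}$ and size at most $N^CB\log\kappa$.*

*Proof:* See Appendix B. ∎

Apply L.2 to this code, with $m_0=N^{\mathcal O(1)}B\log\kappa$. Here $1/\rho\le N^{\mathcal O(1)}$. So, for $k\ge(NB\log\kappa)^C$ with $C$ large enough, the last two terms in L.2 sum to at most $\rho k/2$. ∎

### C. Proof of statements (c) and (d)

**Lemma 6.** *Let $Y_k\subset\mathbb R$ have at most $2^{Bk}$ elements. Then almost every real number is at distance at least $k^{-2}2^{-Bk}$ from $Y_k$ for all large $k$.*

*Proof:* The set of reals that violate the bound at time $k$ has measure at most $2k^{-2}$. Apply the Borel–Cantelli lemma. ∎

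For (c), choose $i\ne j$ with $(\mathbf M^{-1})_{ij}\ne0$, and fix all entries of $\mathbf c$ except $c_j$. The behavior of every other node is then determined by the words of $j$. So $x_i(k)$ takes at most $2^{Bk}$ values as $c_j$ varies, while $x_i^*$ is a nonconstant affine function of $c_j$. L.6 and Fubini's theorem give (c).

For (d), the edges are $(i,i+1)$ and $x_i^*=c_{i+1}$, with indices modulo $N$. Fix $c_1$ and put $\epsilon=k^{-2}2^{-Bk/(N-1)}$. Let $\mathcal S_k$ be the set of $(c_2,\dots,c_N)$ for which $e(k)\le\epsilon$.

Suppose that two points of $\mathcal S_k$ are congruent modulo $3\epsilon\mathbb Z^{N-1}$ and make node $N$ send the same first $k$ words. Node 1 then behaves identically in both executions. The two values of $c_2$ are therefore within $2\epsilon$ of each other, hence equal. Node 2 now behaves identically as well. Continuing around the cycle, the two points coincide.

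Thus each congruence class contains at most $2^{Bk}$ points of $\mathcal S_k$, and $\mathcal S_k$ has measure at most $2^{Bk}(3\epsilon)^{N-1}$. These measures are summable in $k$. The Borel–Cantelli lemma and Fubini's theorem give (d). ∎

### D. Nonlinear equations

**Corollary 7.** *Suppose node $i$ can evaluate a function $F_i$ of its own coordinate and those of its in-neighbors. Let $\mathbf F$ be continuously differentiable near a zero $\mathbf x^*$, with a splittable Jacobian $\mathbf M$ at $\mathbf x^*$. For every $\rho<B$ there are a code, a scale $s_0$ and a neighborhood of $\mathbf x^*$ with the following property. Repeat the update in (E.4) indefinitely with $\mathbf g=-\mathbf F(\mathbf x)$, starting from $s=s_0$ and from any point of the neighborhood whose coordinates are known to the out-neighbors. Then $e(k)=\mathcal O(2^{-\rho k})$.*

*Proof:* Take a code from P.3, with decoder values bounded by $z_{\max}$. Let $\eta=\min\{2^{-p}/z_{\max},\,1/(2\|\mathbf M^{-1}\|)\}$. On a small ball around $\mathbf x^*$,
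$$\|\mathbf F(\mathbf x')-\mathbf F(\mathbf x)-\mathbf M(\mathbf x'-\mathbf x)\|\le\eta\|\mathbf x'-\mathbf x\|.$$
The iterates move by at most $2s_0z_{\max}$ in total. For small $s_0$ and a close enough starting point, they stay in the ball, and initially $\|\mathbf g\|\le s_0$.

In each update, the input rounding, the defect and the linearization error each contribute at most $2^{-p}s$ to the new residual. So $\|\mathbf g\|\le s$ is preserved. Finally, $\|\mathbf x-\mathbf x^*\|\le2\|\mathbf M^{-1}\|\|\mathbf g\|$ on the ball. ∎

## V. Distributed Quantized Weight-Balancing

In (WB) the nodes use the weights
$$a_{ij}(k)=a_{ij}\max\{x_j(k),2^{-Bk}\},$$
which are positive on every edge at all times. Let $\mathbf b(k)$ be their balance vector, and define
$$E(k)=e(k)+\|\mathbf A(k)-\mathbf A^*\|+\|\mathbf b(k)\|_1.$$

**Theorem 8.** *Consider (WB) under A.1.*

*(a) Suppose the $|\mathcal E|$ weights are algebraically independent, as they are for almost every $\mathbf A$. Then, with any distinct tags, Algorithm 1 satisfies*
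$$E(k)\le2^{-(1-o(1))Bk}\qquad(k\to\infty).$$
*The tags $\lambda_i=S_i^+$ are distinct, so no identifiers are needed.*

*(b) Let $\omega\ge2$. Suppose all weights lie in $[1/\omega,\omega]$, and the tags satisfy $|\lambda_i|\le\omega$ and $|\lambda_i-\lambda_j|\ge1/\omega$ for $i\ne j$. Then, with $\chi_N=2^{C\sqrt{\log N}}$, Algorithm 1 satisfies*
$$E(k)\le2^{-Bk/\chi_N}\qquad\text{for all }k\ge(NB\log\omega)^C.$$

*(c) Every algorithm that announces its estimates has $e(k)\ge k^{-2}2^{-Bk}$ for almost every $\mathbf A$ and all large $k$. If the tags are fixed and some node outside $\{r\}\cup\mathcal N_r^+$ has in-degree one, this holds for every algorithm.*

*Proof:* Write the matrix of (1) as $\mathbf M=\mathbf e_r\mathbf e_r^\top+\mathcal L(\mathbf A)$, where $\mathbf e_r$ is the $r$th unit vector. Here $\mathcal L(\mathbf A)$ is $\operatorname{diag}(S^+)-\mathbf A$ with row $r$ set to zero. The map $\mathcal L$ is linear, with integer coefficients.

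**Intermediate results.** Let the weights lie in $[1/\omega,\omega]$. The matrix $\boldsymbol\Pi=\mathbf A\operatorname{diag}(S^+)^{-1}$ is column stochastic, and its positive entries are at least $\eta=1/(N\omega^2)$. From any node, the associated random walk reaches $r$ within $N$ steps with probability at least $\eta^N$.

For $r\notin U$, it follows that $\sum_{t\ge0}(\boldsymbol\Pi_{UU})^t$ has column sums at most $N\eta^{-N}$. Since $\mathbf M_{UU}=(\mathbf I-\boldsymbol\Pi_{UU})\operatorname{diag}(S^+)_{UU}$, we get
$$\|(\mathbf M_{UU})^{-1}\|\le\omega N^2\eta^{-N}.\tag{9}$$
Adding $r$ to $U$ gives a block triangular matrix and multiplies this bound by at most $1+N\omega$. In particular, $\mathbf M$ is nonsingular.

For $U=\mathcal V\setminus\{r\}$, the solution is
$$\mathbf x_U^*=\operatorname{diag}(S^+)_{UU}^{-1}\sum_{t\ge0}(\boldsymbol\Pi_{UU})^t\,\mathbf A_{U\{r\}}.\tag{10}$$
It is positive because every node is reachable from $r$. Consequently
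$$|a_{ij}(k)-a_{ij}^*|\le a_{ij}\big(e(k)+2^{-Bk}\big),$$
and so
$$E(k)\le4N^2\omega\big(e(k)+2^{-Bk}\big).\tag{11}$$

**Proof of statement (a).** For each $j\ne r$, select the first edge of a shortest path from $j$ to $r$. Let $\mathbf A_0$ keep the weights of the selected edges and be zero elsewhere. Let $\theta$ be the weight of an edge leaving $r$; no such edge is selected. Put $\mathbf A_1=(\mathbf A-\mathbf A_0)/\theta$. Then $\mathbf M=\mathbf M_0+\theta\mathbf M_1$, where
$$\mathbf M_0=\mathbf e_r\mathbf e_r^\top+\mathcal L(\mathbf A_0),\qquad\mathbf M_1=\mathcal L(\mathbf A_1).$$

Order the nodes by decreasing distance to $r$. Then $\mathbf M_0$ is lower triangular, and its diagonal consists of the selected weights and a 1.

The matrices $\mathbf A_0$ and $\mathbf A_1$ have $|\mathcal E|$ nonzero entries in total, one of which equals 1. These entries generate a field of transcendence degree at most $|\mathcal E|-1$, and this field contains $\mathbb F$. Adjoining $\theta$ recovers all $|\mathcal E|$ weights. So $\theta$ is transcendental over $\mathbb F$, and $\mathbf M$ is splittable.

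Now P.3, L.2 and (11) give the bound. The out-flows are distinct because they are sums over disjoint nonempty sets of algebraically independent weights.

**Proof of statement (b).** By (9), the hypotheses of T.1(b) hold with $\log\kappa=\mathcal O(N\log(N\omega))$. Apply P.5 and L.2 as in Section IV-B. The factor in (11) is absorbed by enlarging $C$.

**Proof of statement (c).** Fix $r$ and $j\ne r$. By (10), multiplying the weights that leave $r$ by $t>0$ multiplies $x_j^*$ by $t$. By Fubini's theorem along these rays, $x_j^*$ avoids any given null set for almost every $\mathbf A$. An announced estimate $x_j(k)$ lies in a fixed set of at most $2^{Bk}$ values, so L.6 applies. There are finitely many choices of $r$, so the conclusion also holds when the root depends on $\mathbf A$.

Now let $j\notin\{r\}\cup\mathcal N_r^+$ have in-degree one. Its data are constant along each ray, and it receives only $Bk$ bits in $k$ timeslots. For any algorithm, $x_j(k)$ therefore takes at most $2^{Bk}$ values on the ray. Apply L.6 on each ray, and then Fubini's theorem. ∎

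## VI. Conclusions

For almost all data, weight-balancing and network linear equations can be solved over any static strongly connected digraph at one bit of accuracy per broadcast bit. With unrestricted local computation, neither simplex links nor a small spectral gap reduce this asymptotic rate. For arbitrary positive weights and distinct tags, balancing loses at most a factor $N^{o(1)}$.

Two questions remain open. The first is whether a constant factor suffices for all positive weights. The second is whether the rate $B$ can be approached with codes of polynomial size.

## Appendix A: Intermediate Results in the Proof of Theorem 1(a)

### I. Proof of Lemma 2

Consider an epoch $m\ge m_0$. The names are distinct and are ordered like the tags, and both floods are complete. Hence the root is identified correctly in (WB), and all nodes hold the same table. This table describes $\mathcal G$ and a matrix with
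$$\|\tilde{\mathbf M}-\mathbf M\|\le N2^{-3m}\le2^{-2m}.$$
For a code of size at most $m$, the defects for $\mathbf M$ and $\tilde{\mathbf M}$ therefore differ by at most $2^{-m}\le2^{-p}$. So the code in the hypothesis qualifies in (E.3). All nodes select the same code, whose rate is at least $\rho$ and whose defect for $\mathbf M$ is at most $3\cdot2^{-p}$.

We next check that the upper clipping in (E.2) is inactive. Any epoch $l$, correct or not, changes a coordinate by at most $l^52^{l^7+l}$. At the start of epoch $m$ we thus have $\|\mathbf x\|\le2^{(m-1)^7+7m+1}$. Since $m\geq 2$,
$$\|\mathbf g\|\le2^m(1+m\|\mathbf x\|)\le2^{(m-1)^7+9m+2}\le2^{m^7}.$$

Hence $\|\mathbf g\|\le s$ when (E.4) begins. One update replaces $\mathbf g$ by
$$s\big[(\mathbf g/s-\mathbf v)+(\mathbf v-\mathbf M\mathbf z)\big],$$
whose norm is at most $4\cdot2^{-p}s$. So $\|\mathbf g\|\le s$ holds throughout (E.4).

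Let $\sigma(m)$ be the value of $\sigma$ in epoch $m$. During the epoch, the integer $\log s$ falls by $(p-2)\lfloor m^5/T\rfloor\ge\rho m^5-m$. Therefore
$$\sigma(m+1)\le\max\{-(m+1)^7,\ \sigma(m)-\rho m^5+m\}.$$
By induction,
$$\sigma(m)\le m_0^7-\sum_{l=m_0}^{m-1}(\rho l^5-l).$$
The induction uses that the right side is at least $-m^7$, which holds because $\rho\le m_0$.

Put $k_m=\sum_{l<m}l^5$. For every timeslot $k$ in epoch $m$,
$$\log e(k)\le m_0+\sigma(m)\le3m_0^7+m^2-\rho k_m.$$
Epoch $l$ lasts $l^5+\mathcal O(l^4)$ timeslots. Hence $0\le k-k_m=\mathcal O(m^5)$ and $m=\mathcal O(k^{1/6})$. Epoch $m_0$ starts by time $Cm_0^6$. The lemma follows. ∎

### II. Proof of Lemma 4

We use a second moment argument of the kind used for projection theorems [18], followed by a random covering.

Let $Y=|\Lambda|^K$. Let $\mu$ be the least distance between distinct points of $\Lambda$, and let $R$ be an integer with $\Lambda\subset[-R,R]$. Choose $\boldsymbol\xi$ uniformly in $[0,1]^K$. Assign to each $\mathbf u\in\Lambda^K$ the integer $\lfloor Y\boldsymbol\xi^\top\mathbf u\rfloor$.

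Distinct $\mathbf u,\mathbf u'$ differ by at least $\mu$ in some coordinate. Conditioning on the other coordinates of $\boldsymbol\xi$ shows that they receive the same integer with probability at most $2/(\mu Y)$. So, for some $\boldsymbol\xi$, at most $(1+2/\mu)Y$ ordered pairs receive the same integer, counting the pairs with $\mathbf u=\mathbf u'$. Fix this $\boldsymbol\xi$. By the Cauchy–Schwarz inequality, the set $I$ of assigned integers satisfies
$$|I|\ge\frac{Y}{1+2/\mu},\qquad I\subset[-KRY,KRY].$$

Let $a$ be a uniformly random integer with $|a|\le(KR+1)Y$. Each integer in $[-Y,Y]$ belongs to $a+I$ with probability
$$\frac{|I|}{2(KR+1)Y+1}\ge\frac{c'}{K},$$
where $c'>0$ depends only on $\Lambda$.

Take $c_\Lambda K^2$ independent shifts $a$. The probability that some integer in $[-Y,Y]$ is left uncovered is at most $(2|\Lambda|^K+1)\exp(-c'c_\Lambda K)$. For a large enough integer $c_\Lambda$, this is less than 1 for every $K\ge1$.

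Fix shifts that cover, and let $\Theta$ consist of the numbers $a/Y$. For $v\in[-1,1]$, write $\lfloor Yv\rfloor=a+\lfloor Y\boldsymbol\xi^\top\mathbf u\rfloor$. Then $|v-a/Y-\boldsymbol\xi^\top\mathbf u|<1/Y$. ∎

## Appendix B: Proof of Proposition 5

We first find groups of nodes that can exchange data with low congestion. We then express $\mathbf M^{-1}$ through local operations and dense operations on these groups. Finally, we evaluate all the operations concurrently, digit by digit. Throughout, "component" means strongly connected component.

### I. Routing in a component without sparse cuts

Let $\mathcal C$ be a strongly connected digraph with at most $N$ nodes. Let $U$ be a nonempty set of its nodes, called *terminals*, and let $0<\phi\le1/2$.

A *cut* is a partition $(I,Z,O)$ of the nodes of $\mathcal C$ with no edge from $I$ to $O$. It is *sparse* if
$$|Z|<\phi\min\{|U\setminus O|,|U\setminus I|\}.$$
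A *hub routing* consists of a node, the hub, together with a simple path from each terminal to the hub and a simple path back.

**Lemma 9.** *If there is no sparse cut, there is a list of $\nu=4N^3$ hub routings such that every node lies on at most $\alpha\nu$ of their paths, where $\alpha=\mathcal O(\phi^{-1}\log N)$.*

*Proof:* The argument follows the method of [19]. Give the nodes lengths $\mu(w)\ge0$ that sum to 1. Let $\operatorname{dist}$ be the directed distance, where the length of a path includes both endpoints. We show that some hub routing has small total length.

Let $Y\subset U$ with $|Y|\ge|U|/8$. For $t\ge0$, put
$$I_t=\{w:\operatorname{dist}(Y,w)\le t\},\qquad O_t=\{w:\operatorname{dist}(Y,w)-\mu(w)>t\},$$
and let $Z_t$ be the remaining nodes. This is a cut, and $Y\cap O_t=\emptyset$. Since it is not sparse, $|Z_t|\ge\phi|U\setminus I_t|/8$. Integrating over $t$, and using $\int_0^\infty|Z_t|\,dt=1$, we obtain
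$$\sum_{u\in U}\operatorname{dist}(Y,u)\le8/\phi.\tag{12}$$

Put $R=32/(\phi|U|)$ and $J=\lceil\log N\rceil$. For $Y\subset U$, let
$$\Gamma(Y)=Y\cup\{u\in U:\operatorname{dist}(Y,u)\le R\}.$$
By (12),
$$|Y|\ge|U|/8\quad\Longrightarrow\quad|\Gamma(Y)|\ge3|U|/4.\tag{13}$$

Call a terminal $u$ *bad* if $|\Gamma^J(\{u\})|<|U|/8$. We claim that fewer than $|U|/4$ terminals are bad.

Suppose not. Starting from $Y=\emptyset$, we enlarge $Y$ while keeping $|\Gamma(Y)|\le2|Y|$. As long as $|Y|<|U|/8$, there is a bad $u\notin\Gamma(Y)$. Put $W_j=\Gamma^j(\{u\})\setminus\Gamma(Y)$. Since $|W_0|=1$ and $|W_J|\le2^J$, some $j<J$ has $|W_{j+1}|\le2|W_j|$. Add $W_j$ to $Y$. The invariant is preserved because
$$\Gamma(Y\cup W_j)\subset\Gamma(Y)\cup W_{j+1}.$$
Each step adds fewer than $|U|/8$ terminals. So the process ends with $|U|/8\le|Y|<|U|/4$ and $|\Gamma(Y)|<|U|/2$, which contradicts (13).

The same claim holds in the reversed digraph. Hence some terminal $u_0$ is bad in neither direction. Apply (12) to $Y=\Gamma^J(\{u_0\})$ and use $\operatorname{dist}(u_0,u)\le JR+\operatorname{dist}(Y,u)$. Do the same in the reversed digraph. Shortest paths then form a routing with hub $u_0$ and total length at most $\alpha_0=(64J+16)/\phi$.

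The total length equals $\sum_w\mu(w)\operatorname{load}(w)$, where $\operatorname{load}(w)\le2N$ counts the paths through $w$. By the minimax theorem, some random hub routing has expected load at most $\alpha_0$ at every node.

Draw $\nu$ independent samples. By Hoeffding's inequality, the average load of a given node exceeds $\alpha_0+1$ with probability at most $\exp(-2N)$. A union bound proves the lemma with $\alpha=\alpha_0+1$. ∎

### II. A hierarchy of terminals

Set
$$\beta=2^{\sqrt{\log N}},\qquad\phi=\frac1{2\beta\log N},\qquad h=\lfloor\sqrt{\log N}\rfloor+1.$$
Let $X_0=\mathcal V$. Given $X_\ell$, build $X_{\ell+1}$ from the empty set as follows. While some component $\mathcal C$ of $\mathcal G-X_{\ell+1}$ has a sparse cut $(I,Z,O)$ for the terminals $U=X_\ell\cap\mathcal C$, add $Z$ to $X_{\ell+1}$. By strong connectivity $Z\ne\emptyset$, so the process ends.

Since $\phi\le1/2$, sparsity implies $|Z|\le2\phi\min\{|U\cap I|,|U\cap O|\}$. Charge $2\phi$ to each terminal on the side with fewer terminals. Each new component lies within $I$ or within $O$, so the number of terminals in the component of a charged terminal at least halves. Each terminal is therefore charged at most $\log N$ times. Hence $|X_{\ell+1}|\le|X_\ell|/\beta$, and $X_h=\emptyset$.

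For each $\ell<h$ and each component of $\mathcal G-X_{\ell+1}$ that meets $X_\ell$, fix the list of routings given by L.9. The components of one level are disjoint. So each node lies on at most $h\alpha\nu$ paths in total, where $\alpha=\mathcal O(\beta\log^2N)$.

### III. A circuit for $\mathbf M^{-1}$

A *circuit* is a sequence of linear gates acting on variables, each of which is owned by a node. There are two kinds of gates.

- A *local gate* gives node $i$ a new variable, which is a linear combination of earlier variables owned by $i$ or by its in-neighbors.
- A *group gate* acts on a set $U\subset X_\ell$ contained in one component of $\mathcal G-X_{\ell+1}$. It multiplies a vector of earlier variables, one per node of $U$, by a square matrix. Each node of $U$ receives one new variable.

Let $V_\ell=\mathcal V\setminus\bigcup_{j\ge\ell}X_j$. Then $V_0=\emptyset$, $V_h=\mathcal V$ and $V_{\ell+1}\setminus V_\ell\subset X_\ell$.

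**Lemma 10.** *For every $W\subset V_\ell$, there is a circuit computing $\mathbf z_W=(\mathbf M_{WW})^{-1}\mathbf v_W$, in which node $i$ owns $v_i$ and $z_i$. Only nodes of $W$ receive new variables, at most $3(2^\ell-1)$ each. Every gate has at most $N$ inputs and a coefficient matrix of norm at most $2\kappa$.*

*Proof:* The case $\ell=0$ is trivial. Let $W\subset V_{\ell+1}$, and process the components $\mathcal C$ of the subgraph induced by $W$ in topological order.

Local gates subtract from $\mathbf v_{\mathcal C}$ the contribution of the earlier components. This leaves a system $\mathbf M_{\mathcal{CC}}\mathbf z_{\mathcal C}=\mathbf f$. Put $Y=\mathcal C\cap V_\ell$ and $U=\mathcal C\setminus V_\ell$. Block elimination gives
$$\mathbf y=(\mathbf M_{YY})^{-1}\mathbf f_Y,$$
$$\mathbf z_U=\big((\mathbf M_{\mathcal{CC}})^{-1}\big)_{UU}\,(\mathbf f_U-\mathbf M_{UY}\mathbf y),$$
$$\mathbf z_Y=(\mathbf M_{YY})^{-1}(\mathbf f_Y-\mathbf M_{YU}\mathbf z_U).$$

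The two differences are computed by local gates. The two solves on $Y$ use the induction hypothesis. The product defining $\mathbf z_U$ is a group gate, because $U\subset X_\ell$ and $\mathcal C$ is strongly connected and avoids $X_{\ell+1}$. Each node receives at most $2\cdot3(2^\ell-1)+3=3(2^{\ell+1}-1)$ variables. ∎

Take $W=\mathcal V$ and number the gates $1,\dots,D$ in order. Then $D\le3\cdot2^hN\le6N^2$. The inputs count as gate 0.

### IV. Evaluating the circuit digit by digit

Set
$$n=10D,\qquad q'=\lceil CNB\log\kappa\rceil,\qquad q=\nu q',\qquad Q=2^q.$$
For $C$ large enough, $Q\ge\max\{8\kappa,8(n+1)N\}$. By Chebyshev's estimates, there are also at least $4\nu(n+2)$ primes between $2^{q'}$ and $2^{q'+1}$.

Truncate all coefficients toward zero to multiples of $Q^{-n}$. Each coefficient matrix has norm at most $Q/4$ and changes by at most $Q^{1-n}/4$ in norm. By induction, for $\|\mathbf v\|\le1$, the variables of gate $d$ have modulus at most $Q^d$ and change by at most $Q^{d-n}$. From now on we use the truncated circuit.

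**Step 1: The invariant.** Divide time into frames $t=1,2,\dots$, and for now let the protocol run indefinitely. For each variable $y$ of gate $d$, we require that by the end of frame $t$ its owner has announced a number
$$y^{(t)}\in Q^{4d-t}\mathbb Z\quad\text{with}\quad|y-y^{(t)}|\le Q^{4d-t}.\tag{14}$$
For $t\le0$, take $y^{(t)}=0$.

In frame $t$ the owner broadcasts the digit $y[t]=Q^{t-4d}(y^{(t)}-y^{(t-1)})$, an integer of modulus at most $Q+1$. To maintain (14), it suffices that the owner knows $y$ to within $Q^{4d-t}/2$ at the start of frame $t$. This is immediate for the inputs.

A variable of gate $d'<d-1$, delayed by $4(d-1-d')$ frames, satisfies (14) with index $d-1$. So we may treat all inputs of gate $d$ as variables of gate $d-1$.

For a local gate, the owner has heard each input to within $Q^{4(d-1)-(t-1)}$. It therefore knows $y$ to within $Q^{4d-t-2}/4$, which suffices.

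**Step 2: Group gates.** We use the dyadic schedule of on-line multiplication [23]. Write the gate as $\mathbf y=\mathbf G\mathbf f$, with $\mathbf G=\sum_{a=0}^n\mathbf G_aQ^{-a}$, where $\mathbf G_a$ has integer entries of modulus less than $Q$. Then
$$\mathbf y=\sum_{a=0}^n\sum_{s\ge1}\mathbf G_a\,\mathbf f[s]\,Q^{4(d-1)-a-s}.$$
Partition the terms into *tiles* $(j,l)$, with $j,l\ge0$, defined by
$$2^{j+1}\le a+2<2^{j+2},\qquad l2^j<s\le(l+1)2^j.$$
Only the $\mathcal O(\log N)$ values of $j$ with $2^{j+1}\le n+2$ occur.

The digits used by tile $(j,l)$ are available at the end of frame $(l+1)2^j$. Step 3 computes the sum of the tile during the next $2^j$ frames, and so finishes in frame $(l+2)2^j$.

Every term of this tile has $a+s\ge(l+2)2^j-1$. Hence, at the start of frame $t$, all terms with $a+s\le t-2$ belong to finished tiles. The unfinished terms have total norm at most
$$(n+1)NQ(Q+1)\sum_{i\ge t-1}Q^{4(d-1)-i}\le4(n+1)N\,Q^{4d-t-1}\le\tfrac12Q^{4d-t}.$$
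So the sum of the finished tiles gives the accuracy required in Step 1.

**Step 3: Computing a tile.** Up to a known power of $Q$, the sum of a tile is a product $\hat{\mathbf G}\hat{\mathbf f}$. The integer matrix $\hat{\mathbf G}$ is fixed by the code and has entries of modulus less than $Q^{2^{j+1}}$. Each terminal of the gate knows its own entry of the integer vector $\hat{\mathbf f}$, which has modulus at most $2Q^{2^j}$.

The entries of the product thus have modulus less than $Q^{4\cdot2^j}/2$. By the Chinese remainder theorem, they are determined by their residues modulo $4\nu2^j$ of the chosen primes.

In each of the $2^j$ frames, assign four of these primes to each of the $\nu$ hub routings of the gate's component. The terminals send their residues to the hub. The hub multiplies by $\hat{\mathbf G}$ modulo these primes and returns to each terminal its residues of the product.

**Step 4: Length of a frame.** A terminal takes part in fewer than $3\cdot2^h$ group gates. Each gate has $\mathcal O(\log N)$ active tiles in a frame. So each path carries $\mathcal O(2^hq'\log N)$ bits per frame.

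Cut this load into $N$ pieces, and let the $i$th piece cross the $i'$th edge of its path in round $i+i'$. Sending to the hubs and back then takes at most $4N$ rounds. In each round, a node sends at most one piece for each of the at most $h\alpha\nu$ paths through it.

Announcing the digits takes a further $\mathcal O(2^hq)$ bits per node. Since $q'\ge NB$, rounding up to whole words costs only a constant factor. A frame therefore lasts
$$\mathcal O\big(h\alpha2^h\log N\big)\,q/B=2^{\mathcal O(\sqrt{\log N})}\,q/B$$
timeslots.

**Step 5: The code.** Stop after frame $n$. Let $z_j$ be the last value that node $j$ has announced for its output variable. Set the decoder to zero on word sequences that never occur.

By (14) and the truncation bound, $\|\mathbf z-\mathbf M^{-1}\mathbf v\|\le2Q^{4D-n}$. The defect is therefore at most $2\kappa Q^{-6D}\le Q^{-5D}$. Thus the code solves $\mathbf M$, with
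$$p=5Dq=nq/2,\qquad T\le2^{\mathcal O(\sqrt{\log N})}\,nq/B.$$
Its rate is at least $B\,2^{-\mathcal O(\sqrt{\log N})}$. Its decoder values are multiples of $Q^{-n}$ of modulus at most $\kappa+1$, so its size is at most $N^{\mathcal O(1)}B\log\kappa$. ∎
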